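# Learning Terminating Term Rewriting Systems with Hints Takes Exponentially Many or Uncomputably Long Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arimura, Sakamoto and Arikawa showed that terminating term rewriting systems can be learned exactly from entailment with equivalence queries and request for hint queries. We prove unconditional lower bounds in their model, where the teacher selects the hints and counterexamples and hypotheses use the signature of the target. First, we consider linear, confluent, terminating systems of size $S$ over a fixed signature. A learner whose query sizes obey any computable bound needs $2^{\Omega(S)}$ queries. Moreover, the total query size cannot be bounded by $\ell^{1-\varepsilon}$ times a polynomial in $S$ and the counterexample size, where $\ell$ is the derivation length and $\varepsilon>0$. In particular, the class is not polynomial time learnable. Next, we construct non-linear systems in which every derivation from a term $t$ has at most $2|t|^5$ steps, but which require exponential total query size when terms are written as trees.

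## 1 Introduction

This paper concerns the cost of learning *term rewriting systems* from *entailment* [8]. Consider the system

$$\{\ 0(out(z))\Rightarrow out(z),\quad 1(out(z))\Rightarrow out(z),\quad top(out(w))\Rightarrow yes\ \},$$

where $w$ is a ground term unknown to the learner. It entails $top(0(1(out(w))))\Rightarrow yes$. A *request for hint* on this ordered equation returns an intermediate term of a derivation, such as $top(0(out(w)))$. Hints were introduced by Angluin [1] for propositional Horn sentences, and were used for first-order ones by Arimura [3].

Arimura, Sakamoto and Arikawa [4] gave an algorithm that uses hints to learn every terminating rewriting system. Their stated bounds are $O(mn)$ equivalence queries and $O(mn\max(n,\ell))$ requests for hints. Here $m$ is the number of rules, $n$ bounds the size of the counterexamples, and $\ell$ bounds the length of their derivations. They conclude that classes with polynomially bounded derivations are learnable in polynomial time. We ask whether a better algorithm can avoid the dependence on $\ell$, and whether a bound on $\ell$ really suffices. Both answers are negative.

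In Section 3, we construct $2^k$ linear, confluent, terminating systems of size $O(k)$ that differ in a single ground rule. The construction has a threshold $D$. If membership and hint queries have size at most $D$, then $2^k-1$ queries are necessary, however large the hypotheses are. If size $D+k+6$ is allowed, then $k$ membership queries suffice. The threshold can be made to exceed any given computable function of $k$, so a learner needs exponentially many queries unless their sizes escape every computable bound (Theorem 3). With $D=\Theta(2^k)$, we find that the exponent of $\ell$ in the running time cannot be below one (Theorem 2).

In Section 4, we construct a class whose derivations are all polynomially bounded and which no algorithm learns in polynomial time (Theorem 4). Hence the conclusion of [4] quoted above fails when terms are written as trees, as they are there. This second result, unlike Theorem 3, depends on the representation of terms.

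The closest earlier lower bound that we know is due to Konev, Lutz, Ozaki and Wolter [11]. They show that $\mathcal{EL}$ ontologies are not learnable from entailment with polynomially many membership and equivalence queries of polynomial size. Their model has no hints. Hellerstein et al. [10] characterize learnability with polynomially many queries of polynomial size, and a trade-off between the number and the size of equivalence queries for DNF is proved in [9]. We know of no published superpolynomial lower bound for the model of [4].

We use several known ideas. The adversary that gives up one candidate per query is from Angluin [2]. Machines that halt from every configuration go back to Davis [7], and unary clocks are a standard means of making a simulation terminate (see, e.g., [6]). It is also well known that a short derivation can build an exponentially large term, and that sharing avoids this [5]. The work here lies in making hints uninformative while keeping counterexamples short.

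## 2 Preliminaries

### 2.1 Terms and rewriting systems

Terms are trees over a finite signature and a set of variables. The *size* $|t|$ is the number of nodes of $t$. We omit parentheses after unary symbols. A term *begins with* a string $\beta$ of unary symbols if it has the form $\beta t$. All our signatures contain the constants $e,yes,\bot$ and the unary symbols $top,0,1$. The symbols $0$ and $1$ are called *letters*, and a *word* is a string of letters.

An *ordered equation* $s\Rightarrow t$ has size $|s|+|t|$. It is a *rule* if every variable of $t$ occurs in $s$, and it is *linear* if no variable occurs twice on the same side. A *rewriting system* $H$ is a finite set of rules. We write $|H|$ for the number of rules and $\|H\|$ for their total size, with $\|\emptyset\|=1$.

A step $s\to_H t$ replaces an instance of a left side, the *redex*, by the corresponding instance of the right side, the *contractum*. The system $H$ *entails* $s\Rightarrow t$ if $s\to_H^*t$, and *subsumes* it if it is an instance of a rule. Two systems are *equivalent* if they entail the same ordered equations. A system is *terminating* if it has no infinite derivation, and *confluent* if any two reducts of a term have a common reduct.

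### 2.2 The learning model

We use the model of [4]. A learner must output a system equivalent to a target $H_*$, and may ask the following queries.

**Definition 1.** An *equivalence query* $EQ(H)$ proposes a system $H$ over the signature of $H_*$, and has size $\|H\|$. Unless $H$ is equivalent to $H_*$, the answer is a *counterexample*, that is, an ordered equation entailed by exactly one of the two. We do not require $H$ to be terminating.

**Definition 2.** A *request for hint query* $RQ(s\Rightarrow t)$ has size $|s|+|t|$. The answer is "not entailed", "subsumed", or "entailed" (but not subsumed). In the last case it includes a *hint*, a term $u\notin\{s,t\}$ with $s\to^*_{H_*}u\to^*_{H_*}t$, whenever one exists.

Entailment and subsumption membership queries ask for part of this answer, so we count them as RQs.

A learner must succeed whichever legal answers the teacher chooses. It is deterministic unless stated otherwise, and its computing power is unlimited. We put $S=\|H_*\|$. At any stage of a run, $n$ is the largest size of a counterexample received so far, and $\ell$ is the largest length of an $H_*$-derivation for one of them. Both are taken to be at least 1. For a *polynomial time* learner, the total size of the queries is at every stage bounded by a polynomial in $S$ and $n$.

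### 2.3 Two tools

Let $H_w$ ($w\in W$) be pairwise inequivalent targets, where $2\le|W|<\infty$. Suppose that some queries are declared *admissible*. Suppose also that each of these has a *default answer* and a positive integer *cost*, and that the number of targets for which the default answer is illegal is at most the cost. The *default teacher* gives the default answer whenever it is legal.

**Lemma 1.**

(a) *For uniformly random $w$, a randomized learner facing the default teacher identifies $H_w$ using only admissible queries of total cost at most $Q$ with probability at most $(Q+1)/|W|$.*

(b) *A learner that identifies every $H_w$ has a run, legal for some target, in which it receives only default answers until it asks an inadmissible query or a query that brings the total cost to at least $|W|-1$.*

*Proof.* Fix the random choices. Give the learner default answers as long as its queries are admissible and have total cost at most $Q$. This is the actual run for all but at most $Q$ targets. If the learner halts within it, then its output is correct for at most one target. This proves (a). For (b), take $Q=|W|-2$. At least two targets remain, so the learner must ask a further query. □

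A learner can earn more time by provoking a long counterexample. The next lemma helps to prevent this. For a system $H$, let $p=p(H)=\lceil\log_2(|H|+1)\rceil$.

**Lemma 2.** *For every system $H$ there is a word $\alpha$ of length $p$ with the following property. If a ground term $s$ begins with $top\,\alpha$ and $s\to_H^*yes$, then there is a ground term $t\ne yes$ with $t\to_H^*yes$ such that either*

(i) *$t=\beta\bot$ for a proper prefix $\beta$ of $top\,\alpha$, or*

(ii) *$s\to_H^*t$ and $t$ does not begin with $top\,\alpha$.*

*Proof.* Since $2^p>|H|$, we can choose $\alpha$ so that no left side of $H$ begins with $top\,\alpha$. In a derivation from $s$ to $yes$, take the first term that does not begin with $top\,\alpha$. If it is not $yes$, then (ii) holds.

Otherwise some rule, applied at the root, rewrites a term beginning with $top\,\alpha$ to $yes$. Its left side must be $\beta y$, for a variable $y$ and a proper prefix $\beta$ of $top\,\alpha$. The value of $y$ begins with a unary symbol, so the right side is not $y$. Hence it is $yes$, and (i) holds. □

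## 3 Lower bounds for linear confluent systems

### 3.1 Basic strategy

The target hides a word $w$ of length $k$ in one rule. Its other rules describe a process with three phases. The first phase piles up $D$ units of fuel. The second picks an arbitrary word of length $k$. The third burns $D$ units of fuel and then releases the word.

A small term in the first phase can release every word, so it leads to $yes$ whatever $w$ is. A term in the third phase can release only one word. Terms in the second phase would permit a binary search for $w$, but they release nothing unless the fuel is written out in the query. The teacher's hints advance a derivation by one step, and so they reach such terms only after becoming long themselves.

We also include rules that cut any subterm down to $\bot$. If a hypothesis derives a wrong term, however large, these rules expose the error on a small term.

### 3.2 Timers

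The number $D$ is measured by a program with seven stacks.

**Definition 3.** A *configuration* is a 7-tuple of terms $\alpha e$, where $\alpha$ is a word. An *instruction* is a pair of 7-tuples $\mathbf u\Rightarrow\mathbf v$ in which each $(u_i,v_i)$ has the form $(\alpha x_i,\beta x_i)$, $(\alpha x_i,\beta e)$ or $(\alpha e,\beta e)$, for words $\alpha,\beta$. It acts on configurations by matching. Let

$$I_k=(0e,1^ke,e,e,e,e,e),\qquad F=(e,e,e,e,e,e,e).$$

A *timer* $P$ is a finite set of instructions that has no infinite run from any configuration, and has a run from $I_k$ to $F$ for every $k\ge1$. The length of a shortest such run is $D_P(k)$.

**Lemma 3.**

(a) *There is a deterministic timer that stops at $F$ and has $2^k\le D_P(k)\le2^{k+2}$.*

(b) *For every total computable function $g$, there is a timer with $D_P(k)\ge g(k)$ for all $k\ge1$.*

*Proof.* (a) Use three stacks, keeping the others equal to $e$:

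$$\begin{array}{ll}
(0e,0x,y)\Rightarrow(0e,x,1y), & (0e,1x,y)\Rightarrow(1e,0x,y),\\
(1e,x,1y)\Rightarrow(1e,1x,y), & (1e,x,e)\Rightarrow(0e,x,e),\\
(0e,e,y)\Rightarrow(e,e,e).
\end{array}$$

Every run stops or reaches a configuration $(0e,\alpha e,e)$. From there it counts the binary number $\alpha$, written with its lowest bit first, down to zero and stops. A decrement takes $2j+2$ steps if $\alpha$ starts with exactly $j$ zeros. Summing, and adding the last $k+1$ steps, gives $D_P(k)=2^{k+2}-k-3$.

(b) Take a deterministic Turing machine over $\{0,1\}$ that halts on each input $1^j$, but only after at least $g(j)$ steps. Stack 1 holds the control state of the timer as a nonempty word. The timer repeats the following round, which starts in state $0$.

1. Empty stacks 3, 4 and 5. Move stack 2 to stack 3 and back, pushing a $1$ on stack 5 for each letter moved back.
2. Simulate the machine from its initial state, with stacks 4 and 5 as its tape. For each simulated step, move one letter from stack 6 to stack 7. If the machine halts, go to $F$. Otherwise go on until stack 6 is empty.
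3. Move stack 7 to stack 6, and push one more letter on stack 6.

Every loop inside a round drains a stack. Hence any run stops or reaches the start of a round. From then on, the length of stack 2 is the same at the start of every round, while that of stack 6 increases. So the simulation is eventually completed. From $I_k$ this takes at least $g(k)$ steps. □

### 3.3 The target systems

Fix a timer $P$ and $k\ge1$, and let $D=D_P(k)$ and $W=\{0,1\}^k$. The signature $\Sigma$ consists of $e,yes,\bot,top,0,1$, a unary symbol $out$, and the *machine symbols* $fill,pick,burn$ of arities 8, 3 and 9. It does not depend on $P$ or $k$.

$$\begin{array}{rrcll}
(1)& fill(\mathbf u,y)&\Rightarrow& fill(\mathbf v,1y)&(\mathbf u\Rightarrow\mathbf v)\in P\\
(2)& fill(F,y)&\Rightarrow& pick(1^ke,y,e)\\
(3)& pick(1x,y,z)&\Rightarrow& pick(x,y,cz)&c\in\{0,1\}\\
(4)& pick(e,y,z)&\Rightarrow& burn(I_k,y,z)\\
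(5)& burn(\mathbf u,1y,z)&\Rightarrow& burn(\mathbf v,y,z)&(\mathbf u\Rightarrow\mathbf v)\in P\\
(6)& burn(F,y,z)&\Rightarrow& out(z)\\
(7)& c\,out(z)&\Rightarrow& out(z)&c\in\{0,1\}\\
(8)& f(x_1,\dots,x_j)&\Rightarrow&\bot&f\in\Sigma\setminus\{\bot\}\text{ of arity }j\ge0\\
(9)& top\,out(we)&\Rightarrow& yes
\end{array}$$

**Fig. 1.** The system $H_w$ for $w\in W$.

Let $R$ be the common part (1)–(8) of the systems in Fig. 1. We call (1)–(6) the *machine rules*. For fixed $P$, the system $H_w$ has a constant number of rules and size $3k+O(1)$. Note that the root of every right side is a function symbol other than $0,1,e$.

**Lemma 4.** *Suppose that $t\to t'$ below the root, and $t'\to t''$ by a machine rule at the root. Then this rule applies at the root of $t$, and the result rewrites to $t''$ in at most one step, made below the root.*

*Proof.* Below its root, the left side of a machine rule contains only $0,1,e$ and variables. The contractum of the first step has none of $0,1,e$ at its root, so it lies at or below a variable position of this left side. The claim follows because the rule is linear and its right side is not a variable. □

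**Lemma 5.** *$H_w$ is linear, confluent and terminating.*

*Proof.* Linearity is clear. Variables are irreducible, and every reduct of a non-variable term is a non-variable term and so rewrites to $\bot$. This gives confluence.

Let $\rho(t)$ be the largest length of a sequence of machine steps at the root of $t$. Rules (3) and (5) shorten an argument, so an infinite such sequence would use only (1). Read each stack $\alpha t'$, where the root of $t'$ is not a letter, as $\alpha e$. We would then obtain an infinite run of $P$. Hence $\rho(t)$ is finite, by König's lemma.

Let $\Psi(t)$ be the sum of $\rho$ over all occurrences of subterms of $t$. By Lemma 4, a step does not increase $\rho$ at any position above the redex. It copies no subterm, and the nodes that it creates below the root of the contractum have $\rho=0$. Therefore a machine step decreases $\Psi$. Any other step does not increase $\Psi$, and decreases the number of occurrences of function symbols other than $\bot$. □

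### 3.4 Answering the queries

A term is *dry* if it has no subterm with root $pick$ whose second argument begins with $1^D$. Every term of size at most $D$ is dry.

**Lemma 6.** *Let $s=top\,\alpha s_0$ be dry, where $\alpha$ is a word and the root of $s_0$ is not a letter. If $s\to^*_{H_w}yes$, then either*

(i) *the root of $s_0$ is $burn$ or $out$, and its last argument is $we$, or*

(ii) *the root of $s_0$ is $fill$, and there is a term $s'$ with root $top$ such that $s\to_Rs'\to^*_{H_v}yes$ for all $v\in W$.*

*Proof.* The only root step of the derivation is its last step, which uses (9). So $\alpha s_0\to^*out(we)$. Follow the topmost node that is not a letter. No step (8) or (9) is made at or above it, since a word followed by $\bot$ or $yes$ cannot rewrite to $out(we)$. Thus the steps above this node use (7). The other steps form a derivation $s_0\to^*out(we)$ whose root steps are machine steps.

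By Lemma 4 we may make the root steps first, reaching $out(z)$ with $z\to^*we$. The term $we$ is not the result of any step, so $z=we$. Hence $s_0$ reaches $out(we)$ by machine steps at the root alone.

If the root of $s_0$ is $burn$ or $out$, this gives (i). If it is $pick$, then the steps (5) form a run from $I_k$ to $F$, and so consume at least $D$ letters $1$ from the second argument of $s_0$. This contradicts dryness. If it is $fill$, then the step (2) is followed by exactly $k$ steps (3). By changing the letters chosen there, we reach any $out(ve)$ with $v\in W$ without changing the first step. Rules (7) and (9) then give (ii). □

In particular, $H_w$ entails $top\,out(ve)\Rightarrow yes$ only if $v=w$, so the targets are pairwise inequivalent.

**Lemma 7.** *If $s$ is dry, then $RQ(s\Rightarrow t)$ has an answer that is legal for all but at most one $H_w$. If this answer contains a hint $u$, then $s\to_Ru$.*

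*Proof.* Label the argument places of $fill$ by $1,\dots,7,y$, those of $pick$ by $x,y,z$, those of $burn$ by $1,\dots,7,y,z$, that of $out$ by $z$, and that of $top$ by $*$. Argument places of letters have no label. The *address* of a node is the sequence of labels on the path to it. Distinct nodes that are not letters have distinct addresses.

In every rule, each variable of the right side has the same address on both sides. Hence an occurrence of $top$ or $yes$ keeps its address until it is rewritten or erased. No step creates $top$. Only (9) creates $yes$, and it does so at the address of the $top$ that it removes.

Let $A$ be the set of addresses at which $s$ has $top$ and $t$ has $yes$. For $\xi\in A$, let $s_\xi$ be the subterm of $s$ rooted at that $top$. These subterms are disjoint, since the occurrences of $yes$ in $t$ are leaves. Let $s^\circ$ be $s$ with each of them replaced by $yes$. We claim that

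$$s\to^*_{H_w}t\iff s^\circ\to^*_Rt\ \text{ and }\ s_\xi\to^*_{H_w}yes\text{ for all }\xi\in A.\tag{$*$}$$

The implication from right to left is clear. Conversely, take a derivation from $s$ to $t$. For $\xi\in A$, the $yes$ at $\xi$ in $t$ comes from the $top$ at $\xi$ in $s$. The steps at or below this $top$ form a derivation $s_\xi\to^*yes$. Since the rules are linear and $top$ occurs in left sides only at the root, the remaining steps form a derivation from $s^\circ$ to $t$.

By the definition of $A$, no $yes$ created in this last derivation survives to $t$. Replace each of its steps (9) by the two steps $top\,out(we)\to top\,\bot\to\bot$, and omit the later step $yes\to\bot$ at that node if there is one. No other left side contains $yes$. So we obtain an $R$-derivation from $s^\circ$ to $t$, which proves $(*)$. This replacement does not shorten the derivation.

Suppose that $s^\circ\not\to^*_Rt$, or that some $s_\xi$ does not satisfy (ii) of Lemma 6. Then at most one $H_w$ entails $s\Rightarrow t$, and we answer "not entailed".

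Otherwise every $H_w$ entails it. In particular it is not a rule (9), so $H_w$ subsumes it if and only if $R$ does. In that case we answer "subsumed". In the remaining case we answer "entailed" and choose the hint as follows.

- If $A\ne\emptyset$, apply the step of Lemma 6(ii) to one $s_\xi$. The result $u$ rewrites to $t$ in every $H_w$. It differs from $s$ by termination, and from $t$ at the address $\xi$.
- If $A=\emptyset$ and $R$ has a derivation of length at least two from $s$ to $t$, let $u$ be its second term.
- Otherwise, by the remark on lengths, no $H_w$ has such a derivation, and no hint exists. □

**Lemma 8.** *For every system $H$ over $\Sigma$, there is an ordered equation of size at most $2p(H)+2k+23$ that is a counterexample to $H$ for all but at most one $H_w$.*

*Proof.* If $H$ does not entail some rule (8), return that rule. Otherwise take $\alpha$ from Lemma 2, and let $s=top\,\alpha\,fill(I_k,e)$, of size $p+k+11$. Every $H_w$ entails $s\Rightarrow yes$. If $H$ does not, return it. In the remaining case, let $t$ be given by Lemma 2.

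Let $N=p+k+3$. Call a ground term *thin* if it has no machine symbol and has size at most $N$. If $t$ is thin, return $t\Rightarrow yes$, which $H$ entails. In $H_w$, a term other than $yes$ can rewrite to $yes$ only if its root is $top$. So by Lemma 6 at most one $H_w$ entails $t\Rightarrow yes$.

Now let $t$ not be thin. Then (ii) of Lemma 2 holds. We observe that *every $H_w$-reduct of $s$ begins with $top\,\alpha$ or is thin*. Indeed, while the machine symbol is present, it stands directly below $top\,\alpha$ and its arguments are words ending in $e$ or $\bot$. The first and last arguments of $pick$ have at most $k$ letters together, and the last argument of $burn$ has at most $k$ letters. Hence the step that removes the machine symbol gives a thin term. Reducts of thin terms are thin.

The term $t$ either begins with $N$ unary symbols, or begins with fewer unary symbols followed by a machine symbol. In the first case, replace the subterm below these $N$ symbols by $\bot$. In the second, replace each argument of the machine symbol by $\bot$. The result $\hat t$ has size at most $N+9$, is not thin, and does not begin with $top\,\alpha$. So no $H_w$ entails $s\Rightarrow\hat t$. But $H$ does, since it entails $s\Rightarrow t$ and the rules (8). Return $s\Rightarrow\hat t$. □

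### 3.5 Query complexity

**Theorem 1.** *Let $P$ be a timer and $k\ge1$.*

(a) *There is a teacher against which a randomized learner asking at most $Q$ queries, with no RQ of size above $D_P(k)$, identifies a uniformly random $H_w$ with probability at most $(Q+1)/2^k$.*

(b) *Every learner that identifies all $H_w$ has a run in which it asks $2^k-1$ queries or an RQ of size above $D_P(k)$, and until then receives only the answers of Lemmas 7 and 8.*

*Proof.* Apply Lemma 1. All EQs and all RQs of size at most $D$ are admissible, with cost 1. □

The threshold is almost exact. For a word $\gamma$ of length $j\le k$, the ordered equation

$$top\;pick(1^{k-j}e,\,1^De,\,\gamma e)\Rightarrow yes$$

has size $D+k+6$. By the reduction to root steps in the proof of Lemma 6, it is entailed exactly when $\gamma$ is a suffix of $w$. So $k$ such queries determine $w$.

**Theorem 2.** *Let $0<\varepsilon\le1$. No learner for the linear, confluent, terminating systems over $\Sigma$ keeps its total query size within $\mathrm{poly}(S,n)\cdot\ell^{1-\varepsilon}$ at every stage. In particular, this class is not polynomial time learnable with EQ and RQ. Both statements hold already for a fixed number of rules.*

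*Proof.* Take the timer of Lemma 3(a). In the run of Theorem 1(b), the total query size reaches $2^k-1$. Consider the first moment when it does. All earlier hypotheses have fewer than $2^k$ rules, so $p\le k$ for each of them, and $n=O(k)$.

A counterexample entailed by the target is either a rule (8), whose only derivation has one step, or the equation $s\Rightarrow yes$ of Lemma 8. A derivation from $s$ has at most $\Psi(s)=2D+k+3$ machine steps, and these create $O(D+k)$ nodes in all. Every other step reduces the number of nodes not labeled $\bot$. Hence $\ell=O(2^k)$. The assumed bound gives $2^k-1\le\mathrm{poly}(k)\,2^{(1-\varepsilon)k}$, which is false for large $k$. □

**Theorem 3.** *Let $B$ be a total computable function. Suppose that a learner identifies the linear, confluent, terminating systems over $\Sigma$, and that each of its queries has size at most $B(S,r)$, where $r$ is the largest size of a hint or counterexample received so far (initially 0). Then, for all sufficiently large $k$, it asks at least $2^k-1$ queries in some run with a target of size at most $4k$.*

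*Proof.* We may assume that $B$ is monotone and $B(S,r)\ge r$. Define

$$q_1=B(4k,0),\qquad q_{i+1}=B(4k,\,2q_i+4k+23),\qquad g(k)=q_{2^k}.$$

The function $g$ is computable. Take a timer with $D_P(k)\ge g(k)$, and let $k$ be so large that $\|H_w\|\le4k$.

In the run of Theorem 1(b), the answer to a query of size $q$ has size at most $2q+4k+23$. For a counterexample this follows from Lemma 8. For a hint it holds because one step with a linear rule adds at most $\|H_w\|$ nodes. By induction, the $i$-th query has size at most $q_i$, and $q_i\le D$ for $i\le2^k$. Hence the learner asks $2^k-1$ queries. □

Theorem 3 is unaffected by writing queries in any compressed notation with a total computable decoding, since the decoding can be absorbed into $B$.

For systems over $\Sigma$ with at most nine variables per rule, which include all $H_w$, the bound is optimal up to the constant in the exponent. For $j=1,2,\dots$, ask which such rules of size at most $j$ are subsumed, and propose the set of those that are. This succeeds by the time $j=S$, using $2^{O(S)}$ queries of computably bounded size and no hints.

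## 4 A lower bound for a subclass with polynomially bounded derivations

In this section the fuel is a complete binary tree, which is built in few steps by copying. The difficulty is that copying also multiplies redexes, and this can make derivations exponentially long. We therefore allow a term to be copied again only after it has been checked to be a bare tree.

The signature $\Sigma'$ has the *data symbols* $e,a,b,suc,cons,fork$ of arities $0,0,0,1,2,2$, the unary *spine symbols* $top,0,1$, and the machine symbols $grow,pick,burn$ of arities $4,3,3$. It also has the unary symbol $out$ and the constants $yes,\bot,err$. With distinct variables $u_i$, define

$$\langle i\rangle=suc^ie,\qquad T_0=e,\quad T_{i+1}=fork(T_i,T_i),\qquad U_0=u_0,\quad U_{i+1}=fork(U_i,u_{i+1}).$$

A *list* of length $j$ is a term $cons(c_1,\dots cons(c_j,e)\dots)$ with all $c_i\in\{a,b\}$. Let $W$ now be the set of lists of length $k\ge1$.

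$$\begin{array}{rrcll}
(10)& grow(x,fork(u,u),y,y)&\Rightarrow& grow(x,u,y,y)\\
(11)& grow(suc\,x,e,y,y)&\Rightarrow& grow(x,fork(y,y),fork(y,y),fork(y,y))\\
(12)& grow(e,U_k,y,y)&\Rightarrow& pick(\langle k\rangle,y,e)\\
(13)& pick(suc\,x,y,z)&\Rightarrow& pick(x,y,cons(c,z))&c\in\{a,b\}\\
(14)& pick(e,y,z)&\Rightarrow& burn(\langle k\rangle,y,z)\\
(15)& burn(suc\,x,fork(y,y),z)&\Rightarrow& burn(x,y,z)\\
(16)& burn(e,e,z)&\Rightarrow& out(z)\\
(17)& c\,out(z)&\Rightarrow& out(z)&c\in\{0,1\}\\
(18)& g(x)&\Rightarrow&\bot&g\in\{top,0,1\}\\
(19)& \lambda&\Rightarrow& err&\lambda\in\Lambda\\
(20)& top\,out(w)&\Rightarrow& yes
\end{array}$$

**Fig. 2.** The system $G_w$ for $w\in W$.

The set $\Lambda$ in Fig. 2 consists of the following terms, in each of which all variables are distinct:

- $h(\mathbf x)$, for each machine symbol $h$;
- $g(h(\mathbf x))$, for each spine symbol $g$ and $h\in\{suc,cons,fork\}$;
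- $out(h(\mathbf x))$ and $cons(y,h(\mathbf x))$, for each $h\in\Sigma'\setminus\{cons,e\}$;
- $cons(h(\mathbf x),y)$, for each $h\in\Sigma'\setminus\{a,b\}$;
- $cons(x_0,cons(x_1,\dots cons(x_k,y)\dots))$.

The system $G_w$ has a fixed number of rules and size $O(k)$. The terms $\langle i\rangle$ and $T_i$, and the lists of length at most $k$, are irreducible. For every $v\in W$ we have

$$grow(\langle k\rangle,e,e,e)\to^*grow(e,T_k,T_k,T_k)\to pick(\langle k\rangle,T_k,e)\to^*burn(\langle k\rangle,T_k,v)\to^*out(v).$$

**Lemma 9.** *Every $G_w$-derivation from a term $t$ has length at most $2|t|^5$.*

*Proof.* Let $i(t)$ be the number of leading symbols $suc$ in $t$. Let $d(t)$ be the number of leading symbols $fork$ on its leftmost path. Call $t$ *pure* if it consists of $fork$ and $e$ only. No redex and no contractum has root $suc$, $fork$ or $e$. So rewriting a term changes neither $i$, nor $d$, nor purity. Define

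$$\begin{aligned}
\omega(grow(x,u,y,y'))&=2d(u)+d(y)+4+2i(x)\,(d(y)+i(x)+1),\\
\omega(pick(x,y,z))&=2i(x)+d(y)+3,\\
\omega(burn(x,y,z))&=d(y)+2.
\end{aligned}$$

Let $\omega(t)=1$ if the root of $t$ is a spine symbol, $out$ or $cons$, and $\omega(t)=0$ in all other cases. Let $\Phi(t)$ be $\omega(t)$ plus the sum of $\Phi$ over the arguments of $t$, with the extra summand $4\min(\Phi(y),\Phi(y'))$ when $t=grow(x,u,y,y')$ and $u$ is pure. Pure terms have $\Phi=0$.

Every root step decreases $\Phi$:

- Rule (10) lowers $\omega$ by 2, does not raise the sum over the arguments, and keeps the extra summand.
- In (11), put $i=i(suc\,x)\ge1$ and $d=d(y)$. Then $\omega$ falls from $d+4+2i(d+i+1)$ to $3d+7+2(i-1)(d+i+1)$, that is, by $2i-1$. The copies of $y$ contribute $6\Phi(y)$ on each side, counting the extra summand on the left. The right side has an extra summand only if $y$ is pure, and then it is zero.
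- Rule (12) lowers $\omega$ from at least $2k+d(y)+4$ to $2k+d(y)+3$. Rules (14)–(16) lower it by 1. None of these raises the sum over the arguments.
- Rule (13) lowers $\omega$ by 2 and adds one $cons$.
- Rule (17) removes a letter. Rules (18)–(20) replace a term with $\omega>0$ by a constant.

A step inside an argument leaves $\omega$ and purity unchanged. By induction on the depth of the redex, every step therefore decreases $\Phi$.

Finally, $\omega(s)\le2|t|^2$ for every subterm $s$ of $t$. Since $\mu^3+\nu^3+4\min(\mu,\nu)^3\le(\mu+\nu)^3$ for $\mu,\nu\ge0$, induction on $s$ gives $\Phi(s)\le2|t|^2|s|^3$. □

The rules are not linear, so the argument of Lemma 7 does not apply. We use a symmetry instead.

**Definition 4.** The *live* terms are

- $pick(\langle i\rangle,T_k,v)$, where $0\le i\le k$ and $v$ is a list of length $k-i$;
- $burn(\langle i\rangle,T_i,v)$ and $out(v)$, where $i\ge0$ and $v\in W$.

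Their arguments are irreducible and contain only data symbols, so the live subterms of a term are disjoint. Let $L=pick(\langle k\rangle,T_k,e)$. Given $w,w'\in W$, let $\tau$ be the permutation of $W$ that exchanges them. The term $\varphi(t)$ is obtained from $t$ by replacing each live subterm with root $pick$ by $L$, and the last argument $v$ of each other live subterm by $\tau(v)$.

**Lemma 10.** *If $s\to_{G_w}t$, then $\varphi(s)\to^*_{G_{w'}}\varphi(t)$.*

*Proof.* No live subterm of $s$ properly contains the redex. No live subterm of $t$ properly contains the contractum, whose root is not a data symbol. So $\varphi$ treats the surrounding context in the same way in $s$ and $t$, and we may assume that the step is at the root.

Suppose that $s$ is live. If the rule is (13), then $\varphi(s)=\varphi(t)=L$. If it is (14), with last argument $v$, then $\varphi(s)=L\to^*burn(\langle k\rangle,T_k,\tau(v))=\varphi(t)$. Otherwise it is (15), (16) or (19), and the same rule takes $\varphi(s)$ to $\varphi(t)$.

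Suppose that $s$ is not live and the rule is one of (10)–(16). Reading (13)–(16) backwards shows that they produce live terms only from live terms. The only live term that (10)–(12) can produce is $L$, which $\varphi$ fixes together with its arguments. Below their roots, both sides of these rules contain only data symbols and variables. Hence applying $\varphi$ to the values of the variables gives a step $\varphi(s)\to\varphi(t)$. Equal values remain equal, so repeated variables cause no difficulty.

For the remaining steps from a term that is not live, note that $\varphi$ changes a term only strictly below the roots of its live subterms. Rule (17) therefore still applies, and yields $\varphi(t)$. In the linear left sides of (18) and (19), the changed places are covered by variables. Rule (20) of $G_w$ is mapped to rule (20) of $G_{w'}$. □

**Lemma 11.** *If $|s|+|t|\le2^k$, then $RQ(s\Rightarrow t)$ has an answer that is legal for every $G_w$ such that $w$ is a subterm of neither $s$ nor $t$.*

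*Proof.* Let $w,w'$ be two such lists. Since $|T_k|\ge2^k$, neither $s$ nor $t$ contains a live $pick$ term. So $\varphi$ fixes both.

It also fixes every $u$ with $s\to_{G_w}u$. Indeed, a live subterm of $u$ is a subterm of $s$ or is the contractum. A live contractum is either $L$, or comes from (15)–(17) and has a last argument that occurs in $s$.

By Lemma 10 and symmetry, $G_w$ entails $s\Rightarrow t$ if and only if $G_{w'}$ does. They also agree on subsumption, since $s\Rightarrow t$ is not rule (20) of either. If a hint exists for $G_w$, choose it as the second term of a derivation. By Lemma 10 it is a hint for every such $G_{w'}$. By symmetry, if no hint exists for $G_w$, then none exists for $G_{w'}$. □

**Lemma 12.** *For every system $H$ over $\Sigma'$, there is an ordered equation of size $O(p(H)+k)$ that is a counterexample to $H$ for all but at most one $G_w$.*

*Proof.* Take $\alpha$ from Lemma 2, and let $s=top\,\alpha\,grow(\langle k\rangle,e,e,e)$. Every $G_w$ entails the rules (18) and (19) and the equation $s\Rightarrow yes$. If $H$ fails to entail one of these, return it. Otherwise let $t$ be given by Lemma 2. Write $t=\beta t_0$, where $\beta$ is the longest initial string of spine symbols.

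Suppose that $|\beta|\le p+2$, and that $t_0$ is a constant or is $out(v)$ for a list $v$ of length at most $k$. Only (17), (18) and (20) apply to $t$ and its reducts. As $t\ne yes$, the system $G_w$ entails $t\Rightarrow yes$ only if $t_0=out(w)$. Return $t\Rightarrow yes$.

In all other cases, $s\to^*_Ht$ and $t$ does not begin with $top\,\alpha$. We put the letter $0$ above both terms, so that $t_0$ has a parent. In a $G_w$-derivation from $0s$, the arguments of the machine symbol and of $out$ are always terms $\langle i\rangle$, terms $T_i$, or lists of length at most $k$, the argument of $out$ being a list. So (19) can apply only at the machine symbol. It follows that every reduct of $0s$ begins with at most $p+2$ spine symbols, and that the only reduct containing $err$ is $0\,top\,\alpha\,err$.

We rewrite $0t$ by one step (18) or (19) to a term $\hat t$ as follows.

- If $|\beta|\ge p+3$, apply (18) at the $(p+4)$-th symbol. This leaves $p+3$ spine symbols followed by $\bot$. In the remaining cases $|\beta|\le p+2$.
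- If the root of $t_0$ is a machine symbol, rewrite $t_0$ to $err$.
- If it is $suc$, $cons$ or $fork$, apply (19) at the parent of $t_0$.
- If $t_0=out(z)$, write $z=cons(c_1,\dots cons(c_j,z')\dots)$ with $c_i\in\{a,b\}$ and $j\ge0$ maximal. If $j>k$, rewrite $z$ to $err$. Otherwise $z'\ne e$. Then (19) applies at $z'$ if its root is $cons$, and at the parent of $z'$ if not.

In each case $|\hat t|=O(p+k)$. In the first case $\hat t$ begins with too many spine symbols to be a $G_w$-reduct of $0s$. In the others it contains $err$ but does not begin with $0\,top\,\alpha$. So $0s\Rightarrow\hat t$ is entailed by $H$ and by no $G_w$, and we return it. □

**Theorem 4.** *The systems $G_w$ have a fixed signature, a fixed number of rules and size $O(k)$, and all their derivations from a term $t$ have length at most $2|t|^5$. With terms measured as trees, every learner for these systems has, for each $k$, a run in which the total query size reaches $2^k-1$ while $n=O(k)$ and $\ell=O(k^5)$. Hence they are not learnable with EQ and RQ in time polynomial in $S$, $n$ and $\ell$.*

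*Proof.* The system $G_w$ entails $top\,out(v)\Rightarrow yes$, for $v\in W$, only if $v=w$. So the targets are pairwise inequivalent. Declare all EQs and all RQs of size at most $2^k$ admissible, with cost equal to size. A query contains no more members of $W$ than it has nodes, so Lemmas 11 and 12 provide default answers.

By Lemma 1(b), the total size reaches $2^k-1$ while only default answers have been given. Before it first does so, all hypotheses have fewer than $2^k$ rules. Thus $n=O(k)$ by Lemma 12, and $\ell=O(k^5)$ by Lemma 9. □

If queries may share subterms, then $T_k$ has a short description, and a learner who knows the family finds $w$ by binary search, as after Theorem 1. So the tree representation is essential to this example.

## 5 Conclusion

We have shown that the learnability of terminating rewriting systems with hints [4] cannot be strengthened to polynomial time, even for linear confluent systems with a fixed number of rules. Under any computable bound on query size, exponentially many queries are needed. For terms written as trees, a polynomial bound on all derivations does not restore efficient learning either. None of these results uses a complexity assumption.

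Our teacher is free to choose its hints, and uses this freedom to reveal only the first step of a derivation. It remains to be seen what a learner gains if it may choose the position of the hint. Also, the systems of Section 3 are confluent only because every non-variable term rewrites to $\bot$. We do not know whether the same bounds hold for orthogonal systems, which are closer to functional programs.
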